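# SCALING SUBMODULAR FUNCTIONS WITH SMALL RELATIVE ERROR: A THRESHOLD AT DEGREE FOUR

Claude

*Autonomous unpublished manuscript*

Capacity scaling replaces a submodular function $b$ on $n$ elements by a multiple of an integer-valued submodular function $g$ with small values. We determine how large the values of $g$ must be if the error is to be at most a fixed, sufficiently small fraction of $\max|b|$. When $b$ is a polynomial of degree at most three, which includes the cut functions of networks, the worst case is $\Theta(n)$. From degree four on it is $\Theta(n^2)$, the bound given by Iwata's general scheme. The lower bound comes from an integer-valued submodular quartic with values $O(n^2)$ that admits no coarser unit: every submodular function whose values are multiples of a number $\sigma\ge2$ differs from it somewhere by $\Omega(n^2)$. Consequences are drawn for submodular flows, for the approximation of polymatroids by matroids, and for sums of submodular functions of few variables.

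*Key words.* Submodular flows, capacity scaling, polymatroids, sparsification, expanders.

**1. Introduction.** In [6] Cunningham and Frank solved the submodular flow problem of Edmonds and Giles [7] by scaling the costs. For ordinary flows Edmonds and Karp [8] had scaled the capacities instead. Cunningham and Frank pointed out why that route seemed closed: a submodular function that is divided and rounded need not remain submodular.

Iwata [14] repaired this by adding a strictly submodular function before rounding. His device, in effect a complete digraph with one unit of capacity on each arrow, underlies later algorithms for submodular flows [10] and submodular function minimization [15]. A similar correction appears in recent work on polymatroid games [13]. It changes the function by an amount of order $n^2$ units. The coarse function therefore resembles the original only when its values already run to $n^2$ units.

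Networks do much better. After the arrows are sampled, as in graph sparsification [2], $O(n)$ units describe all cuts to within a small fraction of the largest one. Sampling also works for many sums of submodular functions [18]. One might hope that every submodular function has such a coarse version, perhaps of a quite different form from the original.

We show that this hope fails as badly as Iwata's bound permits, and we locate the failure. For every sufficiently small fixed relative error, $\Theta(n)$ units are needed in the worst case for functions of degree at most three, and $\Theta(n^2)$ for degree four or more. The coarse function may be any integer-valued submodular function, of any degree. A lower bound on the additive rounding error would not settle this question, since the function attaining it might have values so large that the error is negligible. Here the error is a constant fraction of the whole range.

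Two other results concern degree four. Submodular cubics have a simple structure, found by Billionnet and Minoux [3]. Submodular quartics are hard to recognize [12], and need not be expressible by cuts even with extra nodes [20]. These results do not address approximation by integer-valued functions. Chierichetti, Dasgupta and Kumar [4] studied the related problem of correcting an approximately submodular function by a real-valued one.

The lower bound rests on a rigidity property. We construct a quartic $b$ such that every submodular function near $b$ has a second difference near $-1$. The proof has three steps.

1. Many second differences of $b$ vanish, and those of a nearby submodular function must be small on average.
2. This makes certain fourth differences nearly equal along the edges of an expander, and hence nearly equal throughout. The use of expanders to enforce equalities is familiar from [17].
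3. The resulting equations form an approximate Cauchy–Riemann system on a grid, to which we apply the weak type inequality of Calderón and Zygmund.

The last step is modelled on Korn-type estimates in elasticity. There, too, estimates in the mean fail [5], [16], and estimates in measure take their place.

All set functions are real-valued on the subsets of an $n$-element set $V$. We identify subsets with $(0,1)$ vectors. The *degree* of a function $f$ is that of its multilinear polynomial, and $\|f\|=\max_S|f(S)|$. Put
$$\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\}).$$
The numbers $-\partial_i\partial_jf(S)$, for $i\ne j$, are the *defects* of $f$. Thus $f$ is submodular if and only if its defects are nonnegative.

An ordering of $V$ defines a *greedy vector* $z$, whose components are the successive increments of $f$. For submodular $f$ it satisfies $z(S)\le f(S)-f(\emptyset)$, with equality for $S=V$. We write $[m]=\{1,\dots,m\}$. Implied constants are absolute unless we say otherwise.

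**2. Resolution.** Let $b$ be submodular with $b(\emptyset)=0$, and let $0<\epsilon<1$. The *resolution* $\rho_\epsilon(b)$ is the least value of $\|g\|$ over the integer-valued submodular functions $g$ for which
$$\|b-\sigma g\|\le\epsilon\|b\|\quad\text{for some real }\sigma>0.$$

THEOREM 1. *There is an $\epsilon_0>0$ with the following property. For fixed $0<\epsilon\le\epsilon_0$, the maximum of $\rho_\epsilon(b)$ over submodular functions $b$ of degree at most $d$ on $n$ elements is $\Theta(n)$ if $1\le d\le3$, and $\Theta(n^2)$ if $4\le d\le n$. The implied constants depend only on $\epsilon$.*

The main work is the next theorem, which is proved in §§3–5. It does not mention integrality of $g$.

THEOREM 2. *There are integers $K\ge2$ and $n_0$ such that for each $n\ge n_0$ there is an integer-valued submodular function $b_n$ of degree four on $n$ elements, with $b_n(\emptyset)=0$ and $|\partial_ib_n|\le Kn$ for all $i$, having the following property. Every submodular function $g$ has a defect $\delta$ with*
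$$|\delta-1|\le K\|g-b_n\|/n^2 .$$

If $g$ is integer-valued and submodular, then the defects of $\sigma g$ are multiples of $\sigma$. Theorem 2 therefore gives
$$\|b_n-\sigma g\|\ge n^2/K\qquad\text{whenever }\sigma\ge2. \tag{1}$$
Taking $g=0$, we see that $n^2/K\le\|b_n\|\le Kn^2$. Adding a modular function changes no defect, so (1) remains true if any modular function is added to $b_n$.

We turn to the upper bounds. The first lemma is Iwata's [14], and the second is the usual sampling argument.

LEMMA 3. *If $b$ is submodular and $\sigma>0$, then $g(S)=\lfloor b(S)/\sigma\rfloor+|S|\,|V\setminus S|$ is submodular, and $\|b-\sigma g\|\le\sigma n^2$.*

PROOF. The defects of the first term exceed $-2$, and those of the second equal $2$. The error bound is immediate. ∎

LEMMA 4. *Let $b=a+\sum\lambda_if_i$, where $a$ has degree at most one, $\lambda_i\ge0$, and the $f_i$ are integer-valued submodular functions with $\|f_i\|\le M$, $M\ge1$. Put $\Lambda=\sum\lambda_i$. For each $\sigma>0$ there is an integer-valued submodular $g$ with*
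$$\|b-\sigma g\|=O\big(M\sqrt{n\Lambda\sigma}+Mn\sigma\big).$$

PROOF. Round the coefficients of $a/\sigma$ to nearest integers, which causes an error $O(n)$. Round the numbers $\lambda_i/\sigma$ to adjacent integers, independently and without bias. The resulting function is integer-valued and submodular.

At a given set, the random error is a sum of independent terms of mean zero, each bounded by $M$, with total variance at most $M^2\Lambda/\sigma$. By Bernstein's inequality it exceeds a suitable constant times $M\sqrt{n\Lambda/\sigma}+Mn$ in absolute value with probability less than $2^{-n}$. Hence some outcome is good for all sets. ∎

THEOREM 5. *Let $b$ be submodular with $b(\emptyset)=0$.*

(a) *In all cases $\rho_\epsilon(b)=O(n^2/\epsilon)$.*

(b) *If $b$ has degree at most three, then $\rho_\epsilon(b)=O(n/\epsilon^2)$.*

(c) *If $b$ is a sum of submodular functions of at most $k$ variables each, then $\rho_\epsilon(b)=O(nk^2/\epsilon^3)$.*

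PROOF. Assume $b\ne0$. Any admissible pair $g,\sigma$ has $\|g\|\le2\|b\|/\sigma$. For (a), take $\sigma=\epsilon\|b\|/n^2$ in Lemma 3.

Let $w(f)$ be the average of $f$ over all subsets, minus $(f(\emptyset)+f(V))/2$. The functional $w$ is linear and vanishes in degree at most one. Also $w(b)\le\frac32\|b\|$.

For (b), we follow [3] and write
$$b=a-\sum_T\lambda_T\prod_{i\in T}x_i-\sum_T\lambda'_T\prod_{i\in T}(1-x_i),$$
where $a$ has degree at most one and $|T|\in\{2,3\}$. For triples, the cubic coefficients of $b$ determine $\lambda_T,\lambda'_T\ge0$, with one of the two equal to zero. For pairs we take $\lambda'_T=0$.

Given $i$ and $j$, the other variables can be chosen so that no triple contributes to $\partial_i\partial_jb$. Submodularity then gives $\lambda_{\{i,j\}}\ge0$. The negative of each displayed product has $w\ge1/4$, so $\Lambda\le6\|b\|$. Apply Lemma 4 with $M=1$ and with $\sigma$ a small constant times $\epsilon^2\|b\|/n$.

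For (c), subtract from each term a constant and a greedy vector. This gives $b=a+\sum f_i$, where $f_i\ge0$ and $f_i(\emptyset)=f_i(V)=0$. Discard zero terms. The average of a nonnegative submodular function is at least a quarter of its maximum [9], so $\sum\|f_i\|\le6\|b\|$.

Apply Lemma 3 to $f_i$, on its own variables, with unit $\lambda_i=\epsilon\|f_i\|/(12k^2)$. The total error is at most $\epsilon\|b\|/2$. The resulting sum satisfies the hypotheses of Lemma 4 with $M=O(k^2/\epsilon)$ and $\Lambda=O(\epsilon\|b\|/k^2)$. Take $\sigma$ to be a small constant times $\epsilon^3\|b\|/(nk^2)$. ∎

PROOF OF THEOREM 1, GIVEN THEOREM 2. The upper bounds are in Theorem 5. Put $\epsilon_0=1/(4K^2)$. By (1), an admissible pair for $b_n$ must have $\sigma<2$. Hence $\|g\|\ge(1-\epsilon)\|b_n\|/2=\Omega(n^2)$.

For the linear lower bound, let $g,\sigma$ be admissible for $b(S)=|S|$. Take a greedy vector $z$ of $g$, and put $S=\{i:z_i\ge1\}$. Then
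$$g(S)-g(\emptyset)\ge z(S)\ge\max\{|S|,z(V)\}.$$
In particular $g(S)\ge g(V)$, which forces $|S|\ge(1-2\epsilon)n$. Thus $2\|g\|\ge(1-2\epsilon)n$. ∎

**3. The quartic.** Let $m=\lfloor n/18\rfloor$, and assume that $m$ is large. We use $18m$ elements. The function will not depend on the others, and a competing function $g$ can be restricted to the elements used.

By Friedman's theorem [11], there are permutations $\pi_1,\pi_2$ of $[m]$ such that the 4-regular multigraph with edges $\{s,\pi_a(s)\}$ has second eigenvalue at most $7/2$. At least $|A|(m-|A|)/(2m)$ of its edges leave any set $A$. Consequently every $f:[m]\to\mathbb R$ satisfies
$$\frac1{m^2}\sum_{s,s'}|f(s)-f(s')|\le\frac4m\sum_s\sum_{a=1}^2|f(s)-f(\pi_a(s))|. \tag{2}$$
For $(0,1)$-valued $f$ this is the bound on edges. The general case follows by integrating over level sets.

Let $H$ be the following graph on nine nodes. Two *hubs* $h,h'$ are each joined to five nodes $t_0,\dots,t_4$, and two *leaves* $\ell_1,\ell_2$ are joined to $h$. The nodes of $H$ will be called *types*, and its edges *colours*. Types other than leaves are *inner*. Notice that $H$ has no triangle.

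The ground set is $X\cup Y$, where $X$ and $Y$ are disjoint copies of $V(H)\times[m]$. We put a graph on each copy. A colour $\tau\tau'$ gives the edges joining $(\tau,s)$ to $(\tau',s)$ for $s\in[m]$, with these exceptions for $a=1,2$:

* in $X$, the colour $t_ah'$ joins $(t_a,s)$ to $(h',\pi_a(s))$;
* in $Y$, the colour $t_{a+2}h'$ joins $(t_{a+2},s)$ to $(h',\pi_a(s))$.

An element of type $\tau$ has exactly one neighbour for each colour at $\tau$. For $x\in\{0,1\}^X$, the *pattern* $\alpha^i$ of $i\in X$ lists the bits of its neighbours, indexed by colour. Define the pattern $\beta^j$ of $j\in Y$ in the same way from $y\in\{0,1\}^Y$.

For an inner type of degree $r$, fix a colour $c_0$ at that type and put
$$u(\alpha)=|\alpha|(r-|\alpha|)-\alpha_{c_0},\qquad v(\beta)=(|\beta|-1)^2,$$
where $|\alpha|$ is the number of ones in $\alpha$. Then
$$\alpha\cdot\beta+u(\alpha)+v(\beta)\ge0,\quad\text{with equality if }\alpha\in\{\mathbf 0,\mathbf 1\}\text{ and }|\beta|=1. \tag{3}$$
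Indeed, in the stated case $\alpha\cdot\beta=\alpha_{c_0}$. In any other case $|\alpha|(r-|\alpha|)+v(\beta)\ge1$.

Let $E_c(x)$ be the sum of $x_ix_k$ over the edges $ik$ of colour $c$, and let $N_\tau(x)$ be the sum of the bits of type $\tau$. Use the same notation in $Y$. For inner $\tau$ put
$$U_\tau(x)=\sum_{i\text{ of type }\tau}x_i\,u(\alpha^i),\qquad W_\tau(y)=\sum_{j\text{ of type }\tau}y_j\,v(\beta^j).$$
Define
$$F_0(x,y)=\sum_cE_c(x)E_c(y)+\sum_{\tau\text{ inner}}\big(U_\tau(x)N_\tau(y)+N_\tau(x)W_\tau(y)\big)+100\sum_{(\tau,\tau')}N_\tau(x)N_{\tau'}(y),$$
where the last sum is over ordered pairs of adjacent types.

Call two distinct elements *close* if they lie in the same copy at distance at most two. A second difference of $F_0$ within one copy is $O(m)$ for a close pair, and zero for any other pair. Choose an integer constant $K_0$ such that these differences are at most $K_0m$ in absolute value. Put
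$$F=F_0+K_0m\Big(\sum_{\{i,k\}\text{ close in }X}x_ix_k+\sum_{\{j,l\}\text{ close in }Y}y_jy_l\Big),\qquad b_n=-F .$$

LEMMA 6. *The function $b_n$ is an integer-valued submodular quartic, with $b_n(\emptyset)=0$ and first differences $O(m)$. Moreover, let $i\in X$ and $j\in Y$ have types $\tau,\tau'$ and patterns $\alpha,\beta$. Then*
$$\partial_i\partial_jF=\begin{cases}\alpha\cdot\beta+u(\alpha)+v(\beta)&\text{if }\tau=\tau'\text{ is inner},\\ \alpha\beta&\text{if }\tau=\tau'\text{ is a leaf},\\ 0&\text{if }\tau,\tau'\text{ are distinct and nonadjacent.}\end{cases} \tag{4}$$

PROOF. The polynomial $E_c$ involves only the two types at the ends of $c$. The polynomials $U_\tau,W_\tau$ involve only $\tau$ and the types adjacent to it. Formula (4) follows by differentiating each term.

If $\tau$ and $\tau'$ are adjacent, the first sum in $F_0$ contributes a nonnegative amount. The second contributes at least $-13-36$, since $-1\le u\le12$ and $0\le v\le36$. The third contributes $100$.

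Together with (3) and the choice of $K_0$, this shows that all second differences of $F$ are nonnegative. The remaining assertions follow from the definition, since the two graphs have bounded degree. ∎

**4. Flat pairs.** Fix a submodular function $g$, and write
$$G=-g,\qquad C=\|G-F\|,\qquad \eta=C/m^2,\qquad D_{ij}=\partial_i\partial_jG\ge0\quad(i\in X,\ j\in Y).$$
We must find a value of some $D_{ij}$ within $O(\eta)$ of $1$. If $C=0$, formula (4) supplies one, so assume $C>0$.

The *class* of an element is its type together with its pattern. There are $O(1)$ classes. A pair $(i,j)$ is *flat* at $(x,y)$ if it falls under one of the cases of (4) and the value there is zero. Flatness depends only on the two classes.

We choose $x$ at random as follows.

1. Mark each element of $X$ independently with probability $1/2$. An element is *active* if it is marked and none of its neighbours is marked.
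2. Give the inactive elements independent fair bits. This determines the class of every active element.
3. For each class choose a *bias*, independently and uniformly from $[1/4,3/4]$.
4. Give each active element, independently, the bit $1$ with probability equal to the bias of its class.

Choose $y$ independently by the same rule. Expectations refer to this experiment.

Given the biases, the probability of a marking and a vector $x$ is $2^{-|X|}$ times a product of one factor for each element. Each factor lies in $[1/4,3/4]$ and depends only on the marks and bits of that element and its neighbours. Changing one mark or one bit thus changes the probability by a bounded factor. There are two consequences.

(i) The probabilities of two vectors $x$ differing in $O(1)$ bits have bounded ratio.

(ii) There is a constant $\gamma>0$ such that $\Pr(i\text{ is active}\mid x)\ge\gamma$ for all $i$ and $x$.

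For (ii), mark $i$ and unmark its neighbours. This map on markings has preimages of bounded size and changes probabilities by a bounded factor. Both statements also hold for $y$.

A *flat term near* $(i,j)$ at $(x,y)$ is a number $D_{i'j'}(x',y')$ with the following properties. The pair $(i',j')$ is flat at $(x',y')$. The element $i'$, and every element where $x'$ differs from $x$, is equal or adjacent to $i$. The corresponding condition holds for $j',y'$ and $j$. Let $R_{ij}(x,y)$ be the sum of all these terms.

LEMMA 7. $\ \sum_{i\in X,\,j\in Y}\mathbb E R_{ij}=O(C)$.

PROOF. Fix a flat pair of classes. Condition on the marks and the inactive bits. Let $I\subseteq X$ and $J\subseteq Y$ consist of the active elements of the two classes, and condition also on all other bits. The biases $\xi,\xi'$ of the two classes are still independent and uniform.

Let $\psi(\xi,\xi')$ be the conditional expectation of $G-F$ for given biases. Varying bits in $I\cup J$ changes no pattern of an element of $I\cup J$. Hence $\partial_i\partial_jF=0$ throughout for $i\in I$ and $j\in J$, and
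$$\frac{\partial^2\psi}{\partial\xi\,\partial\xi'}=\sum_{i\in I,\,j\in J}\mathbb E(D_{ij}\mid\xi,\xi').$$
Since $|\psi|\le C$, the average of this derivative over $[1/4,3/4]^2$ is at most $16C$.

Summing over pairs of classes, we find that the expected sum of $D_{ij}$ over flat pairs of active elements is $O(C)$. By (ii), and since $D_{ij}\ge0$, the same holds for all flat pairs.

Finally, each term of $R_{ij}$ arises from one of $O(1)$ choices of a nearby pair and a bounded set of bits to reverse. Each pair is near only $O(1)$ others. The lemma now follows from (i). ∎

Let $i\in X$ and $j\in Y$ have the same type, and fix $(x,y)$. Write $D(\alpha,\beta)$ for the value of $D_{ij}$ after the patterns of $i$ and $j$ are reset to $\alpha$ and $\beta$. Define
$$\theta_{ij}(x,y)=\begin{cases}D(\mathbf 0,\mathbf 0)-D(\mathbf 1,\mathbf 0)&\text{for an inner type},\\ D(1,1)&\text{for a leaf type}.\end{cases}$$
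For $G=F$, all these numbers equal $1$.

LEMMA 8. *Let $i\in X$ and $j\in Y$ have the same type, and let $k,l$ be their neighbours along the same colour. At every $(x,y)$,*
$$|\theta_{ij}-\theta_{kl}|=O(R_{ij}+R_{kl}).$$

PROOF. Put $q=\partial_i\partial_j\partial_k\partial_lG(x,y)$. This is symmetric in the two pairs, so it suffices to prove that $\theta_{ij}=q+O(R_{ij})$.

For a leaf type, $q=D(1,1)-D(1,0)-D(0,1)+D(0,0)$, and the last three terms are flat.

Suppose that the type is inner. Denote the neighbours of $i$ and $j$ along colour $c$ by $k_c$ and $l_c$, and let $e$ be the colour with $k=k_e$ and $l=l_e$. If $c\ne c'$, then $k_c$ and $l_{c'}$ have distinct nonadjacent types, because $H$ has no triangle. Therefore, for all $\alpha,\beta$,
$$\partial_{k_c}\partial_{l_{c'}}D(\alpha,\beta)=\partial_i\partial_jD_{k_cl_{c'}}=O(R_{ij})\qquad(c\ne c'). \tag{5}$$

The quantity $\partial_k\partial_lD(\alpha,\beta)$ equals $q$ at the original patterns, and does not depend on $\alpha_e$ or $\beta_e$. Changing any other coordinate changes it by a difference of two expressions of the form (5). So it equals $q+O(R_{ij})$ for all $\alpha,\beta$.

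Now raise $\alpha$ from $\mathbf 0$ to $\mathbf 1$, one coordinate at a time, in $\partial_lD(\alpha,\mathbf 0)$. Coordinate $e$ contributes $q+O(R_{ij})$, and by (5) each other coordinate contributes $O(R_{ij})$. With $\chi_e$ denoting the unit vector of colour $e$, we obtain
$$D(\mathbf 1,\chi_e)-D(\mathbf 1,\mathbf 0)-D(\mathbf 0,\chi_e)+D(\mathbf 0,\mathbf 0)=q+O(R_{ij}).$$
By (3), the two terms involving $\chi_e$ are flat. The other two make up $\theta_{ij}$. ∎

LEMMA 9. *Choose $i_1\in X$ and $j_1\in Y$ of type $\ell_1$, and $i_2\in X$ and $j_2\in Y$ of type $\ell_2$, uniformly and independently of each other and of the experiment. Then*
$$\mathbb E\big(D_{i_1j_2}+D_{i_2j_1}+|\theta_{i_1j_1}-\theta_{i_2j_2}|\big)=O(\eta). \tag{6}$$

PROOF. The pairs $(i_1,j_2)$ and $(i_2,j_1)$ are always flat, so Lemma 7 bounds the first two terms.

Write $\theta_\tau(s,s')$ for $\theta_{ij}$ with $i=(\tau,s)$ and $j=(\tau,s')$. Let $\approx$ mean that the expected absolute difference is $O(\eta)$, the indices being independent and uniform. Apply Lemmas 7 and 8 along the five paths from $h$ to $h'$. For $a=1,2$ they give
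$$\theta_h(s,s')\approx\theta_{h'}(s,s'),\qquad\theta_h(s,s')\approx\theta_{h'}(\pi_a(s),s'),\qquad\theta_h(s,s')\approx\theta_{h'}(s,\pi_a(s')).$$
Thus $\theta_h(s,s')\approx\theta_h(\pi_a(s),s')$ and $\theta_h(s,s')\approx\theta_h(s,\pi_a(s'))$.

For each fixed $(x,y)$, apply (2) to each of the two indices, and then take expectations. We get $\theta_h(s_1,s_1')\approx\theta_h(s_2,s_2')$. Finally, Lemmas 7 and 8 give $\theta_{\ell_a}(s,s')\approx\theta_h(s,s')$ for $a=1,2$. ∎

**5. Rigidity.** Lemma 9 says that, at a typical set, the numbers $\theta_{ij}$ for the leaves nearly agree. Their common value might still vary from set to set, say between $0$ and $2$. We now exclude this.

We use one result from analysis. For a compactly supported Lipschitz function $f:\mathbb C\to\mathbb C$ and $t>0$,
$$\operatorname{area}\{|\operatorname{grad}f|>t\}=O\Big(\frac1t\int\Big|\frac{\partial f}{\partial\bar z}\Big|\Big). \tag{7}$$
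This is the weak type $(1,1)$ inequality for the Beurling transform, which takes $\partial f/\partial\bar z$ to $\partial f/\partial z$. See [19, Chapter II] and [1, Chapter 4].

For functions on an integer grid, let $T_a$ be the unit shift in coordinate $a$, and put $\nabla_a=T_a-1$. In four dimensions put
$$\mathcal E\Gamma=|\nabla_1\nabla_4\Gamma|+|\nabla_2\nabla_3\Gamma|+|\nabla_1\nabla_3\Gamma-\nabla_2\nabla_4\Gamma|.$$

LEMMA 10. *Let $L$ be sufficiently large and $\zeta>0$. Suppose that $\Gamma:\{0,\dots,L\}^4\to\mathbb R$ satisfies:*

(a) *$|\Gamma|\le\zeta L^2$ everywhere;*

(b) *for each $a$, the sum of $|\nabla_a\Gamma|$ along any line in direction $a$ is at most $\zeta L^2$;*

(c) *the sum of $\mathcal E\Gamma$ over $\{0,\dots,L-1\}^4$ is at most $\zeta L^4$.*

*Then $|\nabla_1\nabla_3\Gamma(p)|=O(\zeta)$ at some point $p$.*

PROOF. Take a cutoff function $0\le\phi\le1$, supported in $[L/8,7L/8]^4$ and equal to $1$ on $[L/4,3L/4]^4$, with first differences $O(1/L)$ and second differences $O(1/L^2)$. Extend $\Psi=\phi\Gamma$ by zero to $\mathbb Z^4$. We have
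$$\nabla_a\nabla_b\Psi=\phi\,\nabla_a\nabla_b\Gamma+(\nabla_a\phi)\,T_a\nabla_b\Gamma+(\nabla_b\phi)\,T_b\nabla_a\Gamma+(\nabla_a\nabla_b\phi)\,T_aT_b\Gamma .$$
Hence (a), (b) and (c) give $\sum\mathcal E\Psi=O(\zeta L^4)$.

Fix $(p_3,p_4)$, and regard $A=\nabla_3\Psi$ and $B=\nabla_4\Psi$ as functions on $\mathbb Z^2$. On this plane
$$\mathcal E\Psi=|\nabla_1B|+|\nabla_2A|+|\nabla_1A-\nabla_2B|.$$
Cut each unit square into a lower left and an upper right triangle. Let $f$ be the piecewise linear interpolation of $A+\mathrm iB$. On the lower left triangle at a grid point,
$$2\,\partial f/\partial\bar z=(\nabla_1A-\nabla_2B)+\mathrm i(\nabla_1B+\nabla_2A).$$
On the other triangle the same formula holds with $T_2\nabla_1$ and $T_1\nabla_2$ in place of $\nabla_1$ and $\nabla_2$. Moreover,
$$T_2\nabla_1A-T_1\nabla_2B=(\nabla_1A-\nabla_2B)+\nabla_1(\nabla_2A)-\nabla_2(\nabla_1B).$$
It follows that $\int|\partial f/\partial\bar z|$ is at most a constant times the sum of $\mathcal E\Psi$ over the plane.

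A grid point with $|\nabla_1A|>t$ gives a triangle of area $1/2$ on which $|\operatorname{grad}f|>t$. Apply (7) and sum over $(p_3,p_4)$. The number of points with $|\nabla_1\nabla_3\Psi|>t$ is $O(\zeta L^4/t)$.

On the other hand, $\nabla_1\nabla_3\Psi=\nabla_1\nabla_3\Gamma$ at $\Omega(L^4)$ points. Take $t$ to be a large constant times $\zeta$. ∎

PROOF OF THEOREM 2. In view of Lemma 6, it remains to find the required defect. We do so by constructing a grid to which Lemma 10 applies.

Call an element of leaf type *live* if it is active and its neighbour has bit $1$. Let $I_1,I_2$ be the sets of live elements of types $\ell_1,\ell_2$ in $X$. Let $I_3,I_4$ be the corresponding sets in $Y$, and put $m_a=|I_a|$.

Each $m_a$ is binomial with parameters $m$ and $1/8$. For large $m$, all four are at least $m/10$ with probability at least $1/2$. We can therefore fix the marks, and the bits of all elements that are not live, so that all $m_a\ge m/10$ and (6) still holds conditionally.

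Under this conditioning, the four subsets of $I_1,\dots,I_4$ that receive bit $1$ are independent. Each is uniform given its size. The size in $I_a$ equals $s$ with probability
$$2\int_{1/4}^{3/4}\binom{m_a}{s}\xi^s(1-\xi)^{m_a-s}\,d\xi\ \ge\ \frac1{m_a+1}\qquad(0.4m_a\le s\le0.6m_a). \tag{8}$$
Indeed, $m_a+1$ times the integrand is a beta density with mean in $[0.4,0.6]$ and variance $O(1/m)$, so (8) follows from Chebyshev's inequality.

Put $L=\lfloor m/100\rfloor$, and order each $I_a$ uniformly at random. For $p\in\{0,\dots,L\}^4$, give bit $1$ to exactly the first $\lfloor m_a/2\rfloor+p_a$ elements of $I_a$. Let $\Gamma(p)$ be the value of $G-F$ at the resulting set.

Let $i_1,i_2,j_1,j_2$ be the next elements of $I_1,I_2,I_3,I_4$, respectively. Their neighbours have bit $1$. By (4),
$$\nabla_1\nabla_3\Gamma=\theta_{i_1j_1}-1,\qquad\nabla_2\nabla_4\Gamma=\theta_{i_2j_2}-1,\qquad\nabla_1\nabla_4\Gamma=D_{i_1j_2},\qquad\nabla_2\nabla_3\Gamma=D_{i_2j_1},$$
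and here $\theta_{i_1j_1}=D_{i_1j_1}$. Thus $\mathcal E\Gamma(p)$ is the quantity whose mean is estimated in (6).

*Claim.* The orderings can be chosen so that $\Gamma$ satisfies (a), (b) and (c) of Lemma 10 with $\zeta=O(\eta)$.

Condition (a) holds because $|\Gamma|\le C$.

For (b), note that no two elements of $I_a$ are close. So $F$ is modular in the bits of $I_a$ when all other bits are fixed, and $F-G$ is then submodular and bounded by $C$. A greedy vector $z$ of this function has $z(S)\le2C$ for all $S$, and $z(I_a)\ge-2C$. Hence $\sum|z_i|\le6C$. Up to sign, the increments of $\Gamma$ along a line are some of the components of such a vector.

For (c), take $p$ uniform in $\{0,\dots,L-1\}^4$. A given subset of $I_a$ of size $s$, together with a given next element, occurs with probability either zero or
$$\frac1L\binom{m_a}{s}^{-1}\frac1{m_a-s}.$$
When this probability is positive, $s$ lies in the range of (8). The same subset and element then have probability at least
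$$\frac1{m_a+1}\binom{m_a}{s}^{-1}\frac1m$$
in the conditional form of (6). The ratio of the two probabilities is $O(1)$. In both experiments the four choices are independent. Hence the mean of $\mathcal E\Gamma(p)$ over $p$ and the orderings is $O(\eta)$, and some choice of orderings satisfies (c). This proves the claim.

Lemma 10 now gives a point at which $|D_{i_1j_1}-1|=O(\eta)=O(\|g-b_n\|/n^2)$. This value of $D_{i_1j_1}$ is a defect of $g$. ∎

**6. Flows, polymatroids and sums.** We first return to submodular flows. Add to $b_n$ an integral modular function with components $O(n)$, so as to obtain a function $b$ with $b(\emptyset)=b(V)=0$. On the complete digraph, with no bounds on the arrows, consider the problem of [6]:
$$\max\ dx\quad\text{subject to}\quad\lambda_x(S)\le b(S)\quad(S\subseteq V),$$
where $\lambda_x(S)$ is the net flow into $S$.

For the $(0,\pm1)$ cost vector with $dx=\lambda_x(S)$, the optimal value is $b(S)=O(n^2)$. Suppose that $b$ is replaced by $\sigma g$, where $\sigma\ge2$ and $g$ is an integer-valued submodular function with $g(\emptyset)=g(V)=0$. By (1), the optimal value changes by $\Omega(n^2)$ for one of these cost vectors.

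So the obstacle noticed by Cunningham and Frank is met by every rounding rule that depends on $b$ alone. This is a statement about approximating $b$, and gives no lower bound on the running time of submodular flow algorithms.

The rounding error can also be determined for every range of values.

COROLLARY 11. *Let $n\ge1$ and $R>0$. Among submodular functions $b$ on $n$ elements with $\|b\|\le R$, the supremum of the distance to the integer-valued submodular functions is $\Theta(\min\{R,n^2\})$. Functions of degree at most four attain this order. For degree at most three the distance is $O(n+\sqrt{nR})$.*

PROOF. For the general upper bound use $g=0$ or Lemma 3. For degree at most three, the proof of Theorem 5(b) gives $\Lambda=O(R)$, and we apply Lemma 4 with $\sigma=1$.

For the lower bound, let $k\le n$ be the largest integer with $Kk^2\le R$. If $k\ge n_0$, take $b_k/2$, extended by elements on which it does not depend, and use (1). Otherwise $\min\{R,n^2\}=O(1)$, and the function $\min\{R,1/2\}\,x_1$ suffices. ∎

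Thus, for $R\le n^2$, no rounding rule has a worst case better by more than a constant factor than the rule that always returns zero.

COROLLARY 12. *For $n\ge n_0$ there is a polymatroid rank function $r$ on $n$ elements with the following property. Let $A_i$, $i\in V$, be subsets of a matroid, and let $\sigma>0$. If*
$$(1-\epsilon_0)\,r(S)\le\sigma\operatorname{rank}\Big(\bigcup_{i\in S}A_i\Big)\le(1+\epsilon_0)\,r(S)\qquad(S\subseteq V),$$
*then the matroid has rank $\Omega(n^2)$.*

PROOF. The function $r(S)=b_n(S)+Kn|S|$ is nondecreasing and submodular. It satisfies (1), so $n^2/K\le r(V)\le2Kn^2$. The permitted error is less than $n^2/K$, which forces $\sigma<2$. Now take $S=V$. ∎

Finally, although every monomial of $b_n$ has at most four variables, its submodularity has no local explanation, even approximately.

COROLLARY 13. *Let $f$ be a sum of any number of submodular functions of at most $k$ variables each. If $\|f-b_n\|\le(\epsilon_0/8)\|b_n\|$, then $k=\Omega(\sqrt n)$.*

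PROOF. The function $f-f(\emptyset)$ is within $(\epsilon_0/4)\|b_n\|$ of $b_n$, and its norm is at most $2\|b_n\|$. Applying Theorem 5(c) to it with $\epsilon=\epsilon_0/4$ gives $\rho_{\epsilon_0}(b_n)=O(nk^2)$. But $\rho_{\epsilon_0}(b_n)=\Omega(n^2)$. ∎

Our constant $\epsilon_0$ is very small. We do not know whether Corollary 12 remains true for every constant approximation factor.
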